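\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tZ}{\tilde Z}
\newcommand{\eps}{\epsilon}

\title{\textbf{Sure screening for single-index hazard rate models\\
when censoring depends arbitrarily on the features}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{Summary}
\begin{abstract}
\noindent Gorst-Rasmussen and Scheike showed that their FAST statistic
retains every relevant feature whose covariance with the risk score of a
single-index hazard rate model is at least of order $n^{-\kappa}$. Their
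theorem requires censoring unrelated to the relevant features, a linearity
condition on the feature distribution, and exponential tails. We remove all
three requirements. An iterated, stratified FAST procedure has the sure
screening property under any conditionally independent censoring
mechanism, provided that $\log p+s\log n=o(n^{1-2\kappa})$, where $s$ of the
$p$ features are relevant. It estimates neither the link nor the censoring
distribution, and its running time is nearly linear in the size of the data.
We assume instead that sparse projections of the features have bounded
fourth moments and bounded densities. We prove that every marginal
screening method fails in this setting, that the range of $p$ is optimal,
and that no method can dispense with a restriction on $s$. Under the
original assumptions, a single pass with clipped features attains the
optimal range of $p$ with only finite variances.
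\end{abstract}

\section{Introduction}

When a survival time is to be related to a very large number $p$ of features
measured on $n$ subjects, the analysis usually begins by discarding most of
the features. Following \citet{FL}, such a reduction is said to have the
sure screening property if it keeps all relevant features with probability
tending to one. \citet{GS}, henceforth GS, established this property for
their `Feature Aberration at Survival Times' (FAST) statistic in models
where the hazard depends on a linear risk score through an unknown monotone
link. Their signal condition involves neither the link nor the censoring: a
relevant feature must have covariance at least $c_1n^{-\kappa}$, in absolute
value, with the risk score, where $\kappa<1/2$.

The main theorem of GS has three restrictions. First, censoring must not
depend on the relevant features. This rules out drop-out or competing risks
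that share prognostic factors with the event under study. Second, the
regression of the features on the risk score must be linear. Third, the
features must have tails of order $\exp(-cx^{\chi})$, and the dimension must
satisfy $\log p=o\{n^{(1-2\kappa)\chi/(\chi+2)}\}$. For Gaussian features
this reads $\log p=o(n^{1/2-\kappa})$.

Many other screening statistics have been proposed, among them those of
\citet{ZL}, \citet{HWH} and \citet{SLMJ}. Rank statistics avoid tail
conditions. For example, \citet{CPZ} obtain the range
$\log p=o(n^{1-2\kappa})$, assuming censoring independent of the features and
a lower bound on the population value of their own statistic. The screening
method closest to our aim is that of \citet{XLY}, who use Gehan-type rank
statistics to accommodate feature-dependent censoring. All these methods
assess one feature at a time, and we shall see that no such method can work
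under the covariance condition once censoring is unrestricted. Joint methods
based on the partial likelihood \citep{HZL} allow feature-dependent
censoring but assume the Cox link. The partial rank estimator of \citet{KT}
allows both general censoring and an unknown link. However, it maximizes a
discontinuous, nonconcave criterion, and its analysis by \citet{FHLZ}
requires $p$ to be much smaller than $n$. For uncensored responses,
\citet{DSBR} give a fast algorithm for sparse monotone single-index models,
with an error bound of order $s^{1/2}\log(np)/n^{1/3}$. Such a bound does
not cover signals with $\kappa\geq1/3$.

In this paper we obtain sure screening under the covariance condition
without any of the three restrictions. Section~\ref{sec:stat} introduces a
clipped and stratified FAST statistic. Section~\ref{sec:sis} settles what
can be done one feature at a time: clipping extends the theorem of GS to
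$\log p=o(n^{1-2\kappa})$, but feature-dependent censoring defeats every
marginal method. Section~\ref{sec:isis} contains our main result,
Theorem~\ref{thm:main}, which shows that iterating the stratified statistic
gives the same range of $p$ under arbitrary conditionally independent
censoring. It also contains lower bounds that apply to all procedures.
Proofs are in the appendix.

\section{A stratified FAST statistic and its motivation}
\label{sec:stat}

Let $T$ be a survival time, $C\geq0$ a censoring time and $[0,\tau]$ the
period of observation. The feature vector $Z\in\mathbb R^p$, $p\geq3$, has
mean zero and covariance matrix $\Sigma$ with unit diagonal. We observe
independent copies of $(Z,X,\Delta)$, where $X=T\wedge C\wedge\tau$ and
$\Delta=1(T\leq C\wedge\tau)$. Put $N(t)=\Delta1(X\leq t)$ and
$Y(t)=1(X\geq t)$. The single-index hazard rate model states that
\begin{equation}\label{eq:model}
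 P(T>t\mid Z)=S(t,W)=\exp\Big\{-\int_0^t\lambda(u,W)\,\dd u\Big\},
 \qquad W=Z^\top\alpha,
\end{equation}
with $\lambda$ and $\alpha$ unknown. The relevant features form the set
$M=\{j:\alpha_j\neq0\}$, and $s=|M|$. The whole distribution, including the
link, may change with $n$, but the constants in our assumptions may not. All
that we assume about censoring is that
\begin{equation}\label{eq:standing}
 T\text{ and }C\text{ are independent given }Z,\qquad
 P\{Y(\tau)=1\}\geq q>0 .
\end{equation}
Both conditions are standing assumptions in GS. The second concerns the
population as a whole, so there may be regions of the feature space in which
every subject is lost at entry.

\subsection{Clipping and stratification}

Write $[x]_m=\max\{-m,\min(x,m)\}$, and define
\[
 r=\{\log(np)/n\}^{1/2},\qquad r_*=\{(\log n)/n\}^{1/2},\qquad
 \tZ_{ij}=[Z_{ij}]_{1/r}.
\]
Limiting the influence of observations at a level tied to the desired
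confidence is a familiar device in robust mean estimation \citep{Cat}. The
clipped FAST statistic is
\[
 \tilde d=\frac1n\sum_{i=1}^n\int_0^\tau\{\tZ_i-\bar Z(t)\}\,\dd N_i(t),
\]
where $\bar Z(t)$ averages $\tZ_i$ over the subjects at risk at time $t$.
Without clipping, this is the statistic of GS.

Now let $\beta\in\mathbb R^p$ be a working index and $h>0$ a width. Divide
subjects $1,\ldots,n$ into strata $Q$ according to the label
$\lfloor\tZ_i^\top\beta/h\rfloor$. Let $\bar Y_Q(t)$ be the fraction of $Q$
at risk at time $t$, and $\bar Z_Q(t)$ the average of $\tZ_i$ over those
subjects. The stratified FAST statistic is
\begin{equation}\label{eq:g}
 g(\beta,h)=\frac1n\sum_Q\sum_{i\in Q}\int_0^\tau
 \bar Y_Q(t)\{\tZ_i-\bar Z_Q(t)\}\,\dd N_i(t).
\end{equation}
The weight $\bar Y_Q$ is that of \citet{Geh}.

\subsection{An interpretation through pairwise comparisons}

Let $R_{il}=\Delta_i1(X_l\geq X_i)-\Delta_l1(X_i\geq X_l)$ record which of
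two subjects, if either, is seen to fail first. With $Q(i)$ the stratum of
subject $i$, rearranging \eqref{eq:g} gives
\begin{equation}\label{eq:ga}
 g(\beta,h)=\frac1n\sum_{i=1}^na_i\tZ_i,\qquad
 a_i=\frac1{|Q(i)|}\sum_{l\in Q(i)}R_{il}\in[-1,1].
\end{equation}
Suppose that survival decreases with $W$. Given the features and censoring
times, the mean of $(W_i-W_l)R_{il}$ is then nonnegative. Censoring can
weaken a comparison but cannot reverse it, a fact which also underlies the
estimator of \citet{KT}. Thus $\alpha^\top g$ tends to be positive as long
as $W$ varies within the strata. On the other hand $\beta^\top g$ is almost
zero, because the $a_i$ sum to zero in each stratum. Censoring may distort
any single coordinate of $g$, but a small step along $g$ still turns $\beta$
towards $\alpha$. Lemma~\ref{lem:key} makes this precise.

\section{Independent screening with the clipped FAST statistic}
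\label{sec:sis}

Let $\delta=E\int_0^\tau[Z-E\{ZY(t)\}/E\{Y(t)\}]\,\dd N(t)$ be the
population version of the original FAST statistic. The argument of GS has
two parts. Their structural assumptions bound $|\delta_j|$ below by a
multiple of $n^{-\kappa}$ for $j\in M$. Their conditions on tails and
dimension serve to estimate $\delta$. The next result replaces the second
part.

\begin{theorem}\label{thm:clip}
Suppose that \eqref{eq:standing} holds and $\log p=o(n)$. Then
$\max_j|\tilde d_j-\delta_j|=O_P(r)$. In particular, suppose that
$\kappa<1/2$, $\gamma=c_2n^{-\kappa}$ with $c_2>0$,
$\min_{j\in M}|\delta_j|\geq2\gamma$ and $\log p=o(n^{1-2\kappa})$. Then,
with probability tending to one,
\[
 M\subseteq\{j:|\tilde d_j|>\gamma\}\subseteq\{j:|\delta_j|\geq\gamma/2\}.
\]
\end{theorem}

No tail condition is needed, and for Gaussian features the exponent in the
admissible order of $\log p$ is doubled.

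The first part of the argument cannot be extended to general censoring. GS
observed that censoring confounds $\delta$, and the difficulty is in fact
shared by all univariate statistics. Call a rule \emph{marginal} if it
applies one and the same real function to each data set
$(Z_{ij},X_i,\Delta_i)_{i\leq n}$, $j=1,\ldots,p$, and keeps the $m_n$
features with the largest values, breaking ties at random.

\begin{theorem}\label{thm:marginal}
Let $0<\kappa<1/2$, $c_1>0$ and $a=c_1n^{-\kappa}$. Let $Z\sim N(0,I_p)$,
$\lambda(t,w)=e^w$ and $\alpha=(a,\sqrt{1-a^2},0,\ldots,0)^\top$. There is a
censoring mechanism satisfying \eqref{eq:standing} under which every
marginal rule keeps the first feature with probability at most
$m_n/(p-1)+o(1)$.
\end{theorem}

The first feature satisfies the covariance condition, and the censoring
assumption is the only structural assumption of GS that is violated. Yet a
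marginal rule is essentially no more likely to find this feature than is a
random choice of $m_n$ features.

\section{Beyond independent screening -- iterated stratification}
\label{sec:isis}

\subsection{The algorithm}

We alternate steps along $g$ with hard thresholding, and narrow the strata
as the working index improves. Perceptron-type updates for monotone
single-index models go back to \citet{KS} and were analysed in combination
with hard thresholding by \citet{DSBR}. Our way of controlling the support
of the iterates is in the spirit of \citet{Nda}.

The covariance condition creates a further difficulty, since it gives no
lower bound on $|\alpha_j|$. A threshold high enough to exclude $p$ noise
variables may remove relevant features. We therefore keep an estimate
$\theta$ of $\Sigma\beta$, the covariances with the working risk score, and
give a lower threshold to features for which this estimate is large. The
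estimate uses the features of $n$ further subjects, so the total sample size
in this section is $2n$. It is built from increments computed on blocks of
geometrically decreasing size, as in multilevel Monte Carlo \citep{Gil}.

\begin{algorithm}[Stratified FAST screening]\label{alg}
Choose a threshold $\gamma>0$ and a step size $\eta\in(0,1)$. Put
$\eps_k=(1-\eta^4)^{k/2}$, and let $k^*$ be the first $k$ with
$\eps_k\leq\eta\gamma$. Take disjoint blocks
$I_k\subseteq\{n+1,\ldots,2n\}$ of size
$\lfloor n(\eps_k-\eps_{k+1})\rfloor$. Start from $\beta^0=\theta^0=0$, and
write $H_k=\{j:\max(|\beta^k_j|,|\theta^k_j|)>\gamma\}$. For
$k=0,\ldots,k^*-1$ do:
\begin{enumerate}
\item (\emph{Score step}). Using subjects $1,\ldots,n$, compute
$z=\beta^k+\eta\,g(\beta^k,\eta\eps_k)$.
\item (\emph{Selection}). Put $b_j=z_j$ if $\eta|z_j|>r$, or if $j\in H_k$
and $\eta|z_j|>r_*$. Otherwise put $b_j=0$. Set $\beta^{k+1}=b/\|b\|$, where
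$\|\cdot\|$ is the Euclidean norm and $0/0=0$.
\item (\emph{Covariance update}). For every $j$, set
\[
 \theta^{k+1}_j=\theta^k_j+\frac1{|I_k|}\sum_{i\in I_k}
 \big[Z_{ij}Z_i^\top(\beta^{k+1}-\beta^k)\big]_{\eps_k^{3/2}/r}.
\]
\end{enumerate}
Return $\widehat M=H_{k^*}$ and $\hat\beta=\beta^{k^*}$.
\end{algorithm}

The scores $a_i$ in \eqref{eq:ga} are found by sorting. For fixed $\eta$ and
$\gamma$ of order $n^{-\kappa}$, there are $O(\log n)$ iterations, each
costing $O(np+n\log n)$ operations.

\subsection{Sure screening under arbitrary censoring}

\begin{assumption}\label{as:link}
For $t\leq\tau$ and $w\leq w'$ in the support of $W$,
$0\leq S(t,w)-S(t,w')\leq K(w'-w)$. For each $B>0$ there is $\ell_B>0$ such
that $S(\tau,w)-S(\tau,w')\geq\ell_B(w'-w)$ if in addition
$|w|,|w'|\leq B$.
\end{assumption}

\begin{assumption}\label{as:design}
We have $\|\alpha\|=1$ and $EW^4\leq K^4$. Every unit vector $v$ with at
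most $n$ nonzero entries satisfies $E(Z^\top v)^4\leq K^4$. If also
$v^\top\alpha=0$, then $(W,Z^\top v)$ has a density bounded by $K$.
\end{assumption}

Assumption~\ref{as:link} is a quantitative form of the monotonicity
assumption of GS. It concerns the survival function, so hazard rates may
cross. It holds for the Cox, additive hazards and proportional odds models.
It also holds for accelerated failure time models whose error density is
bounded, continuous and positive.

Assumption~\ref{as:design} requires no symmetry. Suppose that the
eigenvalues of $\Sigma$ are bounded away from zero and infinity. Then it
holds for every unit $\alpha$ if $Z=\Sigma^{1/2}U$, where $U$ has
independent standardized entries with uniformly bounded densities and fourth
moments. Indeed, if these densities are bounded by $K'$, every
two-dimensional orthogonal projection of $U$ has density at most an absolute
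multiple of $K'^2$ \citep[Theorem 1.1]{RV}.

We measure the signal of feature $j$ by
$\nu_j=\max\{|\Cov(Z_j,W)|,|\alpha_j|\}$. The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:model}, \eqref{eq:standing} and
Assumptions~\ref{as:link}--\ref{as:design} hold. Suppose that, for some
$c_1>0$ and $0\leq\kappa<1/2$,
\begin{equation}\label{eq:signal}
 \min_{j\in M}\nu_j\geq c_1n^{-\kappa},\qquad
 \log p+s\log n=o(n^{1-2\kappa}).
\end{equation}
Let $\gamma=c_2n^{-\kappa}$ with $0<c_2\leq c_1/2$, and put
$M^*=\{j:\nu_j\geq\gamma/2\}$. Then $|M^*|=O(n^{2\kappa})$. There is
$\eta_0>0$, depending only on $K$, $q$, $(\ell_B)$ and $c_2$, such that for
each fixed $\eta\leq\eta_0$ the output of Algorithm~\ref{alg} satisfies
\[
 P\big(M\subseteq\widehat M\subseteq M^*,\ \
 \|\hat\beta-\alpha\|\leq2\eta\gamma\big)\to1 .
\]
\end{theorem}

The censoring distribution may depend on all $p$ features and need not be
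smooth or sparse. The signal condition is weaker than that of GS, since it
also admits relevant features that are uncorrelated with the risk score. The
bound on the size of $\widehat M$ does not use their partial orthogonality
assumption, under which relevant and irrelevant features are independent. If
that assumption does hold, then $M^*=M$ and the selection is exact. If
instead $\min_{j\in M}|\alpha_j|\geq c_1n^{-\kappa}$, then
$\{j:|\hat\beta_j|>\gamma\}$ equals $M$ with probability tending to one.

The bound on $|M^*|$ uses only Assumption~\ref{as:design}, so the signal
condition forces $s=O(n^{2\kappa})$. The restriction on $s$ in
\eqref{eq:signal} is therefore automatic when $\kappa<1/4$. For larger
$\kappa$, note that $s$ and $\log p$ enter through a sum. A condition on the
product $s\log p$ is not needed.

\subsection{Limits on all screening procedures}

Let $\mathcal P_n(s)$ consist of the models with $Z\sim N(0,I_p)$, $\tau=1$,
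$|M|\leq s$ and $\min_{j\in M}|\Cov(Z_j,W)|\geq c_1n^{-\kappa}$ which
satisfy \eqref{eq:model}, \eqref{eq:standing} and
Assumptions~\ref{as:link}--\ref{as:design}.

\begin{theorem}\label{thm:lower}
There are absolute constants $K,q,(\ell_B)$ for which the following holds.
Let $\widehat M$ be any rule which selects at most $m_n$ features on the
basis of $n$ observations.
\begin{enumerate}
\item[(i)] If $0<\kappa<1/2$, $(\log p)/n^{1-2\kappa}\to\infty$ and
$m_n\leq p^{1/2}$, then
$\inf_{\mathcal P_n(2)}P(M\subseteq\widehat M)\to0$.
\item[(ii)] If $2/5<\kappa<1/2$, $4(1-\kappa)/3<\zeta<2\kappa$, $p\geq n$
and $m_n=o(p)$, then
$\inf_{\mathcal P_n(n^\zeta)}P(M\subseteq\widehat M)\to0$.
\end{enumerate}
\end{theorem}

Part (i) is a standard information bound. It shows that the order of
$\log p$ in Theorems~\ref{thm:clip} and~\ref{thm:main} is optimal. Part (ii)
is caused by censoring. If $C\equiv\tau$, the FAST statistic screens Gaussian
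features with no restriction on $s$. With arbitrary censoring, screening can
be impossible for $p=n^2$. Hence a theorem that drops the censoring
assumption of GS, and is uniform over the links of Assumption~\ref{as:link},
must restrict the number of relevant features.

\section{Discussion}

Feature-dependent censoring can hide a relevant feature from every marginal
statistic, but it cannot reverse the comparison of two subjects. This
suffices for sure screening in the optimal range of dimensions, at the
computational cost of $O(\log n)$ rounds of ordinary screening.

Theorem~\ref{thm:main} uses conditions that the theorem of GS does not. Its
link is Lipschitz, the variance of the risk score is bounded away from zero,
and Assumption~\ref{as:design} excludes discrete features and unbounded
sparse eigenvalues of $\Sigma$. Theorem~\ref{thm:clip} needs none of these,
and the union of the two selected sets has the sure screening property under
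either set of conditions. We have not determined the largest admissible $s$,
since a gap remains between \eqref{eq:signal} and
Theorem~\ref{thm:lower}(ii). Finally, our results are asymptotic. The powers
of $\eta$ in Algorithm~\ref{alg} were chosen to keep the proof short, and we
have not studied its tuning or performance in finite samples.

\section*{Appendix: proofs}

We write $P_n$ for the average over subjects $1,\ldots,n$, and $v_A$ for the
vector $v$ with its entries outside $A$ set to zero. An event holds `with
high probability' if its probability tends to one. All statements are for
$n$ sufficiently large. We use four standard inequalities.

\begin{enumerate}
\item[\textbf{A.}] (Bernstein; \citealp[Chapter 2]{BLM}.) If $|U|\leq m$ and
$EU^2\leq v$, then $|P_nU-EU|\leq(2vx/n)^{1/2}+mx/n$ with probability at
least $1-2e^{-x}$.
\item[\textbf{B.}] (Bounded differences; \citealp[Chapter 6]{BLM}.) If a
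function of independent variables changes by at most $D_i$ when the $i$th is
altered, it deviates from its mean by more than $x$ with probability at most
$2\exp(-2x^2/\sum_iD_i^2)$.
\item[\textbf{C.}] (Symmetrization and contraction; \citealp[Lemma 6.3 and
Theorem 4.12]{LT}.) Let $\varphi$ be $L$-Lipschitz with $\varphi(0)=0$, let
$\Psi$ be nonnegative, convex and nondecreasing, and let $\varepsilon_i$ be
independent random signs. For a uniformly bounded class of functions $f$,
$E\Psi\{\sup_f|P_n\varphi(f)-E\varphi(f)|\}\leq
E\Psi(4L\sup_f|P_n\varepsilon f|)$.
\item[\textbf{D.}] \citep{VC}. If a class of sets $F$ picks out at most
$\Pi$ subsets of any $2n$ points, then
$P\{\sup_F|P_n(F)-P(F)|>x\}\leq4\Pi\exp(-nx^2/8)$.
\end{enumerate}

\subsection*{Independent screening}

\begin{proof}[Proof of Theorem~\ref{thm:clip}]
Put $\bar N=P_nN$, $\bar Y=P_nY$,
$\hat\Lambda(t)=\int_0^t\dd\bar N/\bar Y$ and
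$\Lambda(t)=\int_0^t\dd EN/EY\leq1/q$. Then
\[
 \tilde d_j=P_n\tZ_j\{\Delta-\hat\Lambda(X)\},\qquad
 \delta_j=EZ_j\{\Delta-\Lambda(X)\}.
\]
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\bar N-EN$ and $\bar Y-EY$
are $O_P(n^{-1/2})$ uniformly on $[0,\tau]$. Write
\[
 \hat\Lambda(t)-\Lambda(t)=\int_0^t\Big(\frac1{\bar Y}-\frac1{EY}\Big)
 \dd\bar N+\int_0^t\frac{\dd(\bar N-EN)}{EY}.
\]
The function $1/EY$ is monotone and bounded by $1/q$. Integrating the last
term by parts therefore gives $\sup_t|\hat\Lambda-\Lambda|=O_P(n^{-1/2})$.

Apply A with $x=2\log(np)=2nr^2$ and take a union bound over $j$. With high
probability, $P_n|\tZ_j|\leq1+4r$ for all $j$, and each
$P_n\tZ_j\{\Delta-\Lambda(X)\}$ is within $4r/q$ of its mean. That mean is
within $r/q$ of $\delta_j$, because $E|Z_j-\tZ_j|\leq rEZ_j^2=r$. This proves
the first claim. The second follows since $r=o(\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:marginal}]
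Let $\phi(\cdot\mid z)$ be the $N(az,1-a^2)$ density, which is the density of
$W$ given $Z_1=z$. Given $(Z,T)$, let $C=\tau$ with probability
\[
 1(|W|\leq1)\min[1,\{10\,\phi(W\mid Z_1)\}^{-1}],
\]
and $C=0$ otherwise. If $|az|\leq1/10$, then $\phi(\cdot\mid z)\geq1/10$ on
$[-1,1]$. For such $z$,
\[
 P(C=\tau,\,W\in\dd w\mid Z_1=z)=1(|w|\leq1)\,\dd w/10 .
\]
Thus \eqref{eq:standing} holds, and the law of $(X,\Delta)$ given $Z_1=z$ is
the same for all these $z$. Moreover $P(|aZ_1|>1/10)=o(1/n)$. Up to $o(1)$ in
total variation, features $1,3,4,\ldots,p$ in the sample are therefore
independent of each other and of the outcomes. Their statistics are then
exchangeable. The first feature is kept only if it ranks among the top $m_n$
of these $p-1$ features.
\end{proof}

\subsection*{Iterated stratification}

In this part we work under the hypotheses of Theorem~\ref{thm:main}. The
notation $x\lesssim y$ means that $x\leq K'y$ for a constant $K'$ depending
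only on $K$, $q$ and $(\ell_B)$. In particular, $K'$ does not depend on
$\eta$. Terms $O(\cdot)$ and $o(\cdot)$ refer to fixed $\eta$ and are uniform
in $k\leq k^*$. We take $\eta\leq1/12$ and $\eta c_2<1$. Then
\begin{equation}\label{eq:small}
 k^*=O(\log n),\qquad\eta\gamma/2\leq\eps_k\leq1,\qquad r=o(\gamma),\qquad
 sr_*^2=o(\gamma^2).
\end{equation}

Suppose that $\|u\|\leq2$, and that $u=\alpha$ or $u$ has at most $n$ nonzero
entries. By Assumption~\ref{as:design} and the Cauchy--Schwarz inequality,
$\|(\Sigma u)_J\|\leq K^2\|u\|$ whenever $|J|\leq n$. Since
$n\gamma^2\to\infty$, it follows that
\begin{equation}\label{eq:count}
 \big|\{j:\max(|u_j|,|(\Sigma u)_j|)\geq\gamma/4\}\big|
 \lesssim\|u\|^2/\gamma^2 .
\end{equation}
Taking $u=\alpha$ gives $|M^*|\lesssim\gamma^{-2}$, and hence $|M^*|\leq n$.
Also $M\subseteq M^*$.

Define deterministic weights by $r_j=r_*$ for $j\in M^*$ and $r_j=r$
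otherwise, and put
\[
 \rho(A)=\Big(\sum_{j\in A}r_j^2\Big)^{1/2},\qquad\rho_k=6\eta\eps_k,\qquad
 \mathcal A_k=\{A\supseteq M:\rho(A)\leq\rho_k\}.
\]
The set function $\rho$ is subadditive, and $\rho(M)=o(\eps_k)$. For
$A\in\mathcal A_k$,
\begin{equation}\label{eq:sets}
 |A|\leq r^{-2}\leq n,\qquad|A|\log n\leq n\rho_k^2,\qquad
 |\mathcal A_k|\leq\exp(2+n\rho_k^2).
\end{equation}
The first bound holds because $|A|r^2\leq|M^*|r^2+\rho_k^2\leq1$, and the
second because $r_j\geq r_*$. The third follows from
$\sum_Ae^{-n\rho(A)^2}=\prod_j(1+e^{-nr_j^2})\leq e^2$, where the sum is over
all subsets of $\{1,\ldots,p\}$.

The fourth moment bound gives $P(Z_j\neq\tZ_j)\leq K^4r^4$,
$E|Z_j-\tZ_j|\leq K^4r^3$ and $E(Z_j-\tZ_j)^2\leq K^4r^2$. If $v$ is
supported on $A\in\mathcal A_k$, then $\|v\|_1\leq\|v\|/r$. Consequently
\begin{equation}\label{eq:clip}
 E(\tZ^\top v)^2\lesssim\|v\|^2,\qquad P(Z_A\neq\tZ_A)\lesssim r^2,\qquad
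 E|W-\tZ^\top\alpha|\lesssim r^2 .
\end{equation}

Our first lemma describes the effect of censoring on one comparison. Let
$\mathcal G$ be the $\sigma$-field generated by $(Z_i,C_i)_{i\leq n}$, and
put $\mu_{il}=E(R_{il}\mid\mathcal G)=-\mu_{li}$.

\begin{lemma}\label{lem:pair}
If $W_i\geq W_l$, then $0\leq\mu_{il}\leq2K(W_i-W_l)$. If also
$C_i,C_l\geq\tau$, then
$\mu_{il}\geq S(\tau,W_l)\{S(\tau,W_l)-S(\tau,W_i)\}$.
\end{lemma}

\begin{proof}
Given $\mathcal G$, the $T_i$ are independent with continuous survival
functions $S_i=1-F_i=S(\cdot,W_i)$. Put $c=C_i\wedge C_l\wedge\tau$ and
$D=S_l-S_i\geq0$. Integration by parts gives
\[
 \mu_{il}=\int_0^c(S_l\,\dd F_i-S_i\,\dd F_l)
 =\int_0^c(S_l\,\dd D+D\,\dd F_l)=S_l(c)D(c)+2\int_0^cD\,\dd F_l .
\]
Both claims follow, since $D\leq K(W_i-W_l)$ and $S_l+2F_l\leq2$.
\end{proof}

With heavy tails, the empirical second moments of sparse projections need
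not be uniformly bounded. The next lemma is a substitute. Put
$\varphi(x)=\min(x^2,|x|)$.

\begin{lemma}\label{lem:huber}
With high probability,
$P_n\varphi(\tZ^\top v)\lesssim\max(\|v\|,\rho_k)^2$ for all $k\leq k^*$ and
all $v$ supported on a member of $\mathcal A_k$.
\end{lemma}

\begin{proof}
Since $\varphi(ux)\leq u^2\varphi(x)$ for $u\geq1$, it suffices to treat
$\|v\|\leq\rho_k$. Then $\sum_jr_j|v_j|\leq\rho_k^2$, and
$E\varphi(\tZ^\top v)\lesssim\rho_k^2$ by \eqref{eq:clip}. Let $\Xi$ be the
supremum of $\rho_k^{-2}|P_n\varphi(\tZ^\top v)-E\varphi(\tZ^\top v)|$ over
these $v$. Put $\xi=\max_j|P_n\varepsilon\tZ_j|/r_j$. For $u\geq1$, inequality
A with $x=unr_j^2$ gives
\[
 P(\xi>3u)\leq2\sum_je^{-unr_j^2}\leq4n^{1-u}.
\]
The function $\varphi$ is 2-Lipschitz. Inequality C with $\Psi(x)=(x-48)_+$
thus yields $P(\Xi>49)\leq E\Psi(\Xi)\leq8E(\xi-6)_+=O(1/n)$. A union bound
over $k$ completes the proof.
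\end{proof}

\begin{lemma}\label{lem:labels}
Fix $k\leq k^*$ and at most $2n$ points $z_i\in\mathbb R^p$. Let $\beta$ range
over vectors of norm at most one supported on members of $\mathcal A_k$. The
logarithm of the number of label vectors
$(\lfloor\tilde z_i^\top\beta/(\eta\eps_k)\rfloor)_i$ is $\lesssim n\rho_k^2$.
\end{lemma}

\begin{proof}
Fix $A\in\mathcal A_k$ and put $h=\eta\eps_k\geq1/n$. We have
$|\tilde z_i^\top\beta|\leq r^{-2}\leq n$. The labels are therefore determined
by which of the inequalities $\tilde z_i^\top\beta\geq mh$ hold, for integers
$|m|\leq n^2$. There are at most $6n^3$ such inequalities. Homogeneous
half-spaces in $\mathbb R^{|A|+1}$ have Vapnik--Chervonenkis dimension
$|A|+1$, so Sauer's lemma allows at most $(6n^3+1)^{|A|+1}$ patterns. Now use
\eqref{eq:sets}.
\end{proof}

Call $\beta$ \emph{$k$-close} if either $k=0$ and $\beta=0$, or $k\geq1$,
$\|\beta\|=1$ and $\alpha^\top\beta\geq(1-\eps_k^2)^{1/2}$. Put $t_\beta=1$
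in the first case and $t_\beta=\alpha^\top\beta$ in the second, and let
$e_\beta=\alpha-t_\beta\beta$. In both cases,
\begin{equation}\label{eq:close}
 \eta^2\leq t_\beta\leq1,\qquad\|e_\beta\|\leq\eps_k,\qquad
 \|\beta_{M^c}\|\leq\eps_k,\qquad\|\beta-\alpha\|\leq\sqrt2\,\eps_k .
\end{equation}
We next show that $W$ varies within the strata unless $\beta$ is already
accurate. Put $q'=q/8$.

\begin{lemma}\label{lem:spread}
There is $c_0>0$, depending only on $K$ and $q$, such that for sufficiently
small $\eta$ the following holds with high probability. Let $k\leq k^*$. Let
$\beta$ be $k$-close and supported on a member of $\mathcal A_k$, with
$\|e_\beta\|\geq\eps_k/2$. Form the strata of width $\eta\eps_k$ defined by
$\beta$, and attach any real number $w_Q$ to each stratum. Then
$|W_i-w_{Q(i)}|\leq c_0\eps_k$ for at most $q'n$ subjects.
\end{lemma}

\begin{proof}
Write $\eps=\eps_k$, $h=\eta\eps$ and
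$m(z)=\lfloor\tilde z^\top\beta/h\rfloor$. For a constant $B'>1$ and
arbitrary real numbers $(w_m)$, consider the sets
\[
 F=\{z:|m(z)|>B'/h\}\cup\{z:|z^\top\alpha-w_{m(z)}|\leq c_0\eps\}.
\]
It suffices to prove $P_n(F)\leq q'$ for all of them.

Let $k\geq1$. Then $\beta=t_\beta\alpha+\|e_\beta\|v$, where $v$ is a unit
vector orthogonal to $\alpha$ with at most $n$ nonzero entries. Hence
$(W,Z^\top\beta)$ has density at most $2K/\eps$. The planar set
$\{(w,x):|x|\leq B'+1,\ |w-w_{\lfloor x/h\rfloor}|\leq c_0\eps\}$ has area
$4(B'+1)c_0\eps$. Using Chebyshev's inequality and the middle bound in
\eqref{eq:clip}, we obtain
\[
 P(F)\leq K^2/(B'-1)^2+8K(B'+1)c_0+O(r^2).
\]
If $k=0$, then $F=\{|W-w_0|\leq c_0\}$. The same bound follows by splitting
on $|Z^\top v|\leq B'$, for any sparse unit vector $v$ orthogonal to
$\alpha$. Choose $B'$, and then $c_0$, so that $P(F)\leq q'/2$.

Now fix $2n$ points. Given their labels, each of the at most $2B'/h+1$
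relevant numbers $w_m$ can pick out at most $(2n+1)^2$ subsets. By
Lemma~\ref{lem:labels}, the number $\Pi$ of subsets picked out by the sets
$F$ satisfies $\log\Pi\lesssim\eta^2n+o(n)$. For small $\eta$, inequality D
with $x=q'/2$ gives a failure probability exponentially small in $n$. Sum
over $k$.
\end{proof}

The following lemma is the core of the proof. It holds uniformly in $\beta$,
which allows the algorithm to use the same subjects in every iteration.

\begin{lemma}\label{lem:key}
There are $c_3,c_4>0$, depending only on $K$, $q$ and $(\ell_B)$, such that
for sufficiently small $\eta$ the following holds with high probability. For
every $k\leq k^*$, every $A\in\mathcal A_k$ and every $k$-close $\beta$
supported on $A$, the vector $g=g(\beta,\eta\eps_k)$ satisfies
\begin{enumerate}
\item[(i)] $\|g_A\|\leq c_3\eps_k$;
\item[(ii)] $g^\top e_\beta\geq c_4\eps_k^2$ if $\|e_\beta\|\geq\eps_k/2$.
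\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta_i=W_i-\tZ_i^\top\alpha$, $B=2K/\sqrt q$ and
\[
 G=\{i\leq n:C_i\geq\tau,\ |W_i|\leq B,\ S(\tau,W_i)\geq q/4\}.
\]
We have $P(|W|>B)\leq q/4$ and $P\{T\geq\tau,\ S(\tau,W)<q/4\}\leq q/4$. So
$P(i\in G)\geq q/2$ by \eqref{eq:standing}. With high probability, therefore,
$|G|\geq3q'n$. By \eqref{eq:clip} and Markov's inequality, also
$P_n|\zeta|\leq r\gamma=o(\eps_k^2)$ with high probability. We work on these
events and those of Lemmas~\ref{lem:huber} and~\ref{lem:spread}, all of which
are determined by $\mathcal G$.

Write $\eps=\eps_k$, $\rho=\rho_k$ and $h=\eta\eps$. For a partition of the
subjects into strata, put $\bar a_i=|Q(i)|^{-1}\sum_{l\in Q(i)}\mu_{il}$ and
$\bar g=P_n\bar a\tZ$.

\emph{Step 1: the noise.} Condition on $\mathcal G$. Fix $A\in\mathcal A_k$,
a partition, and a vector $v$ of norm $\rho$ supported on $A$. Put
$x_i=\tZ_i^\top v$ and $x_i'=x_i1(|x_i|\leq1)$. Lemma~\ref{lem:huber} gives
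$P_n(x')^2+P_n|x-x'|\lesssim\rho^2$. Hence
$|P_n(a-\bar a)(x-x')|\lesssim\rho^2$. Altering $T_i$ changes $P_nax'$ by at
most
\[
 D_i=\frac2n\Big(|x_i'|+\frac1{|Q(i)|}\sum_{l\in Q(i)}|x_l'|\Big),
 \qquad\text{and}\qquad
 \sum_iD_i^2\leq\frac{16}nP_n(x')^2\lesssim\frac{\rho^2}n .
\]
By B, the conditional probability that $|P_n(a-\bar a)x'|>u\rho^2$ is at most
$2\exp(-cu^2n\rho^2)$, where $c>0$ depends only on $K$.

Let $v$ range over a $\rho/2$-net of the sphere of radius $\rho$ in
$\mathbb R^A$, with at most $5^{|A|}$ points. Let the partition range over
those counted in Lemma~\ref{lem:labels}. By that lemma and \eqref{eq:sets},
the logarithm of the number of choices of $A$, $v$ and the partition is
$\lesssim n\rho^2$. Moreover $n\rho^2$ grows at least as a positive power of
$n$. Taking $u$ to be a large constant, we conclude that with high
probability
\begin{equation}\label{eq:noise}
 \|(g-\bar g)_A\|\lesssim\rho\lesssim\eta\eps
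\end{equation}
for all $k$, $A$ and $\beta$ in the statement.

\emph{Step 2: the upper bound.} Put $V_i=\tZ_i^\top\beta$, so that
\begin{equation}\label{eq:decomp}
 W_i=t_\beta V_i+\tZ_i^\top e_\beta+\zeta_i .
\end{equation}
Let $y_i=\min(1,|\tZ_i^\top e_\beta|)+\min(1,|\zeta_i|)$. If $i$ and $l$
share a stratum, then $|V_i-V_l|\leq h$. Lemma~\ref{lem:pair} and
$|\mu_{il}|\leq1$ then give $|\mu_{il}|\lesssim h+y_i+y_l$. By Jensen's
inequality within strata and Lemma~\ref{lem:huber},
\begin{equation}\label{eq:abar}
 P_n\bar a^2\lesssim h^2+P_n\varphi(\tZ^\top e_\beta)+P_n|\zeta|
 \lesssim\eps^2 .
\end{equation}
Since $|\bar a_i|\leq1$, we have $|\bar a_ix|\leq\bar a_i^2+\varphi(x)$ for
every real $x$. For $v$ of norm $\eps$ supported on $A$, it follows that
$|\bar g^\top v|\leq P_n\bar a^2+P_n\varphi(\tZ^\top v)\lesssim\eps^2$. Thus
$\|\bar g_A\|\lesssim\eps$, which together with \eqref{eq:noise} proves (i).

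\emph{Step 3: the lower bound.} By \eqref{eq:decomp},
$\bar g^\top e_\beta=P_n\bar aW-t_\beta P_n\bar aV-P_n\bar a\zeta$. The
$\bar a_i$ sum to zero in each stratum, so \eqref{eq:abar} gives
$|P_n\bar aV|\leq hP_n|\bar a|\lesssim\eta\eps^2$. Also
$|P_n\bar a\zeta|=o(\eps^2)$. Combining these with \eqref{eq:noise},
\begin{equation}\label{eq:rem}
 |g^\top e_\beta-P_n\bar aW|\lesssim\eta\eps^2 .
\end{equation}
By Lemma~\ref{lem:pair}, $\mu_{il}(W_i-W_l)$ is always nonnegative, and it is
at least $(q\ell_B/4)(W_i-W_l)^2$ for $i,l\in G$. Let $w_Q$ be the mean of
$W_i$ over $Q\cap G$, or zero if this set is empty. Then
\[
 P_n\bar aW=\frac1{2n}\sum_Q\frac1{|Q|}\sum_{i,l\in Q}\mu_{il}(W_i-W_l)
 \geq\frac{q\ell_B}{4n}\sum_Q\frac{|Q\cap G|}{|Q|}
 \sum_{i\in Q\cap G}(W_i-w_Q)^2 .
\]
The strata with $|Q\cap G|<q'|Q|$ contain at most $q'n$ members of $G$. By
Lemma~\ref{lem:spread}, at most $q'n$ subjects have
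$|W_i-w_{Q(i)}|\leq c_0\eps$. At least $q'n$ members of $G$ remain. Hence
$P_n\bar aW\geq(q\ell_B/4)(q'c_0\eps)^2$. For small $\eta$, this and
\eqref{eq:rem} prove (ii).
\end{proof}

\begin{lemma}\label{lem:cov}
Put $u^k=\beta^{k+1}-\beta^k$. With high probability,
$\|\theta^{k+1}-\theta^k-\Sigma u^k\|_\infty=O(r\eps_k^{1/2})$ for every
$k<k^*$ such that $u^k$ has at most $n$ nonzero entries and
$\|u^k\|\leq3\eps_k$.
\end{lemma}

\begin{proof}
The vector $u^k$ is determined by subjects $1,\ldots,n$ and the blocks before
$I_k$. Condition on these. For $u^k$ as in the statement,
$E(Z_jZ^\top u^k)^2\leq9K^4\eps_k^2$. Clipping at $\eps_k^{3/2}/r$ therefore
changes the mean by at most $9K^4r\eps_k^{1/2}$. The size of $I_k$ is of
order $n\eps_k$. Inequality A with $x=2nr^2$ bounds the deviation of the block
average by $O(r\eps_k^{1/2})$, except with probability $2(np)^{-2}$. Sum over
$j$ and $k$.
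\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bound on $|M^*|$ was shown after \eqref{eq:count}. Work on the events of
Lemmas~\ref{lem:key} and~\ref{lem:cov}, and put $A_k=M\cup\supp\,\beta^k$. We
prove by induction that, for $k\leq k^*$,
\begin{equation}\label{eq:ind}
 \beta^k\text{ is $k$-close}\qquad\text{and}\qquad
 \rho(A_k)\leq3\eta\eps_k .
\end{equation}
For $k=0$ this follows from \eqref{eq:small}. Suppose that it holds for
indices up to $k$, and write $\eps=\eps_k$.

\emph{The set $H_k$.} For $l<k$, the vector $u^l$ is supported on
$A_l\cup A_{l+1}\in\mathcal A_l$, and $\|u^l\|\leq3\eps_l$ by
\eqref{eq:close}. Summing the geometric bounds of Lemma~\ref{lem:cov} gives
$\|\theta^k-\Sigma\beta^k\|_\infty=O(r)\leq\gamma/4$. If $j$ belongs to
$M\setminus H_k$ or to $H_k\setminus M^*$, then
$\max(|\beta_j^k|,|\theta_j^k|)$ differs from $\nu_j$ by at least $\gamma/2$.
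Hence $j$ is counted in \eqref{eq:count} with $u=\beta^k-\alpha$, and
\begin{equation}\label{eq:H}
 |M\setminus H_k|+|H_k\setminus M^*|\lesssim\eps^2/\gamma^2 .
\end{equation}

Now let $k<k^*$. Let $g$, $z$ and $b$ be the vectors computed in iteration
$k$, and put $D=\supp\,b$.

\emph{The new support.} Put $D_0=M\cup(H_k\setminus M^*)$. By \eqref{eq:H} and
\eqref{eq:small}, $\rho(D_0)^2\lesssim sr_*^2+\eps^2r^2/\gamma^2=o(\eps^2)$.
An index $j\in D\setminus D_0$ lies in $M^*$ or outside $H_k$. In either case
the selection step gives $r_j<\eta|z_j|$. Suppose that
$\rho(D\setminus D_0)>2\eta\eps$. Every $r_j$ is $o(\eps)$, so some
$J\subseteq D\setminus D_0$ satisfies $2\eta\eps<\rho(J)\leq3\eta\eps$. Then
$A_k\cup J\in\mathcal A_k$ and $J\cap M=\emptyset$. By \eqref{eq:close} and
Lemma~\ref{lem:key}(i),
\[
 \rho(J)\leq\eta\|z_J\|\leq\eta(\|\beta^k_J\|+\eta\|g_J\|)
 \leq\eta\eps(1+c_3\eta).
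\]
This is a contradiction if $c_3\eta\leq1$. Therefore
$\rho(M\cup D)\leq2\eta\eps+o(\eps)\leq3\eta\eps_{k+1}$, which is the second
part of \eqref{eq:ind} for $k+1$.

\emph{The new direction.} We now know that $A=A_k\cup D$ belongs to
$\mathcal A_k$. Write $t=t_{\beta^k}$ and $e=e_{\beta^k}$, so that
$\alpha-tz_A=e-t\eta g_A$. By Lemma~\ref{lem:key},
\[
 \|\alpha-tz_A\|^2\leq
 \begin{cases}
 (1-2c_4t\eta+c_3^2t^2\eta^2)\,\eps^2&\text{if }\|e\|\geq\eps/2,\\
 (1/2+c_3\eta)^2\,\eps^2&\text{otherwise.}
 \end{cases}
\]
Since $\eta^2\leq t\leq1$, both bounds are at most $(1-2\eta^4)\eps^2$ for
small $\eta$. The selection step and \eqref{eq:H} give
\[
 \|z_{M\setminus D}\|^2\leq\eta^{-2}(sr_*^2+|M\setminus H_k|\,r^2)
 =o(\eps^2).
\]
Now $\alpha-tb=(\alpha-tz)_{M\cup D}+tz_{M\setminus D}$. Consequently
\[
 \|\alpha-tb\|\leq(1-2\eta^4)^{1/2}\eps+o(\eps)\leq\eps_{k+1}<1 .
\]
It follows that $\alpha^\top b>0$ and that the distance from $\alpha$ to the
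line spanned by $b$ is at most $\eps_{k+1}$. Thus $\beta^{k+1}=b/\|b\|$ is
$(k+1)$-close, and the induction is complete.

At $k=k^*$ we have $\eps\leq\eta\gamma$. The left side of \eqref{eq:H} is then
an integer $\lesssim\eta^2$, so it is zero for small $\eta$. This says that
$M\subseteq\widehat M\subseteq M^*$. The bound on $\|\hat\beta-\alpha\|$
follows from \eqref{eq:close}.
\end{proof}

\subsection*{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $a=c_1n^{-\kappa}$, and let $v_j$ be the $j$th coordinate vector.

(i) Take $\lambda(t,w)=e^w$ and $C\equiv1$. Let $P_0$ be the law of the sample
for $\alpha=v_1$, and $P_J$ its law for $\alpha=(1-a^2)^{1/2}v_1+av_J$,
$J\geq2$. The variable $D=Z^\top(v_1-\alpha)$ is normal with variance at most
$2a^2$. Censoring cannot increase the Kullback--Leibler divergence, so
$\mathrm{KL}(P_J,P_0)\leq nE(e^D-1-D)\leq2na^2$. Some $J\geq2$ satisfies
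$P_0(J\in\widehat M)\leq2p^{-1/2}$. The data processing inequality for this
event gives
\[
 P_J(J\in\widehat M)\leq\frac{2na^2+\log2}{\log(p^{1/2}/2)}\to0 .
\]

(ii) We place matching oscillations in the link and in the censoring
probability, so that their product cancels the effect of one feature.
Perturbing a regression function and an observation probability together is
an idea from the missing data literature \citep{RTLV}.

\emph{The models.} Let $m$ be the largest even integer not exceeding
$n^\zeta-2$, and put
\[
 \sigma^2=m^{1/2}/n,\qquad\omega=(\log n)/\sigma,\qquad b=4a\omega .
\]
The conditions on $\zeta$ give $ma^2\to0$ and $n(b^2+\sigma^2)=o(m)$. In
particular, $a$, $b$ and $\sigma$ decay at least as powers of $n$. With
independent random signs $\varepsilon_i$, let
\begin{align*}
 \xi&=\sigma m^{-1/2}(\varepsilon_1,-\varepsilon_1,\ldots,
 \varepsilon_{m/2},-\varepsilon_{m/2},0,\ldots,0)^\top,\\
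 \alpha^\circ&=2a(v_1+\cdots+v_m)+(1-4ma^2-\sigma^2-a^2)^{1/2}v_{m+1}.
\end{align*}
For $J>m+1$, put $\alpha=\alpha^\circ+av_J+\xi$. This is a unit vector whose
$m+2$ nonzero entries are all at least $a$. Write $W_0=Z^\top\alpha^\circ$
and $U=Z^\top\xi$, so that $W=W_0+aZ_J+U$. For $t\leq1$, let
$S(t,w)=1-t\{1+f(w)\}/2$, where $f$ is odd,
\begin{equation}\label{eq:f}
 f(w)=\frac w8+\frac{\sin(\omega w)}{16\omega}\qquad(|w|\leq2),
\end{equation}
and $f(w)=f(2)+(1-e^{2-w})/8$ for $w>2$. Then $|f|\leq1/2$, and $f'$ lies
between $1/16$ and $3/16$ on $(-2,2)$. Put $I=1(|W_0|\leq1)$ and
$\psi=-bZ_J\sin(\omega W)$. Given $(Z,T)$, let $C=1$ with probability
$\pi=I(1+[\psi]_{1/2})/2$, and $C=0$ otherwise. These models belong to
$\mathcal P_n(n^\zeta)$ for suitable absolute constants.

Code the outcome as $y=0$ for loss at entry, $y=1$ for an observed event and
$y=-1$ for observed survival to time one. Given $Z$, the values $y=\pm1$ have
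probabilities $\pi\{1\pm f(W)\}/2$. Given $Z$ and $y=1$, the event time is
uniform in every model, so it may be ignored. Let $P_\xi$ be the law of
$(Z,y)$.

Define a signed measure $Q_\xi$ of total mass one in the same way, but with
$\psi$ unclipped and with \eqref{eq:f} used for all $w$. It differs from
$P_\xi$ only where $|bZ_J|>1/2$ or $|aZ_J+U|>1$. Gaussian tail bounds give
$\|P_\xi-Q_\xi\|=o(1/n)$ in total variation norm. Hence, uniformly in $\xi$
and $J$,
\[
 \|P_\xi^n-Q_\xi^n\|\leq(1+\|P_\xi-Q_\xi\|)^n-1\to0 .
\]

\emph{The likelihood ratio.} Let $P_0$ be the law of $(Z,y)$ obtained by
replacing $\pi$ with $I/2$ and $f(W)$ with $W_0/8$. It depends on neither $J$
nor $\xi$. Put $L_\xi=\dd Q_\xi/\dd P_0$. If $I=0$, then $L_\xi=1$. If $I=1$,
then $L_\xi-1=-\psi$ for $y=0$, and
\[
 L_\xi-1=\frac{\psi+y\{(1+\psi)f(W)-W_0/8\}}{1+yW_0/8}\qquad(y=\pm1).
\]
Because $b/(16\omega)=a/4$, the term $aZ_J/8$ is cancelled up to an
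oscillation:
\[
 (1+\psi)f(W)-\frac{W_0}8=\frac U8
 +\Big(\frac1{16\omega}-\frac{bZ_JW}8\Big)\sin(\omega W)
 +\frac{aZ_J}8\cos(2\omega W).
\]
Therefore
\[
 L_\xi-1=A_0U+(A_1+A_2U)\sin(\omega W)+A_3\cos(2\omega W).
\]
Here $A_0,\ldots,A_3$ are functions of $(W_0,Z_J,y)$ that do not depend on
$\xi$. We have $|A_0|\leq1$, and the other three are bounded by an absolute
multiple of $(b+\sigma)(1+Z_J^2)$.

\emph{The second moment.} Let $\xi'$ be an independent copy of $\xi$. Put
$U'=Z^\top\xi'$ and $\Gamma=E_0(L_\xi-1)(L_{\xi'}-1)$, where $E_0$ is
expectation under $P_0$ with $\xi,\xi'$ fixed. By the Cauchy--Schwarz
inequality, $|\Gamma|=O(b^2+\sigma^2)=o(m/n)$ for all $\xi,\xi'$.

Suppose that $|\xi^\top\xi'|\leq\sigma^2/2$. Both vectors are orthogonal to
$\alpha^\circ$ and $v_J$, so $(U,U')$ is independent of $(W_0,Z_J,y)$ under
$P_0$. Condition on the latter and expand the product in $\Gamma$. Apart from
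$A_0^2UU'$, each term is a multiple of
\[
 U^j(U')^{j'}\exp\{\mathrm i\omega(kU+k'U')\},
\]
where $j,j'\in\{0,1\}$ and $k,k'\in\{-2,\ldots,2\}$ are not both zero. The
variance of $kU+k'U'$ is at least $\sigma^2(k^2+k'^2-|kk'|)\geq\sigma^2$.
Differentiating the Gaussian characteristic function shows that the displayed
term has mean $O\{\omega^2\exp(-\omega^2\sigma^2/2)\}=o(1/n)$. Thus
$|\Gamma|\leq|\xi^\top\xi'|+1/n$ in this case.

Now $n\xi^\top\xi'=2m^{-1/2}\sum_{i\leq m/2}\varepsilon_i\varepsilon_i'$.
Hence $E\exp(n|\xi^\top\xi'|)\leq2e$, and
$P(|\xi^\top\xi'|>\sigma^2/2)\leq2e^{-m/16}$ by B. The density of the mixture
$E_\xi Q_\xi^n$ with respect to $P_0^n$ therefore has second moment
\[
 E(1+\Gamma)^n\leq2e^2+2\exp\{o(m)-m/16\}=O(1).
\]
Choose $J>m+1$ with $P_0^n(J\in\widehat M)\leq m_n/(p-m-1)\to0$. The
Cauchy--Schwarz inequality gives $E_\xi P_\xi^n(J\in\widehat M)\to0$. Since
$J\in M$ for every $\xi$, this proves (ii).
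\end{proof}

\end{document}
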